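# Run-length certificates under isotropic Hamiltonian search: stretched-exponential halting from dimension four

Claude

*Autonomous unpublished manuscript*

**Abstract.** Single-shot measurement learning (SSML) tunes a unitary using one bit per copy and halts after $M$ consecutive successes. Bang recently bounded its mean halting time by an initial search cost plus $O(M\ln M)$, assuming that the control stays near an optimum. We analyze the algorithm without that assumption. Our setting is binary SSML with bounded isotropic kicks, the unconstrained parametrization $U=e^{-iH}$, a bounded random start, a generic target, and fixed dimension $d$. For $d\ge4$ and label-flip probability $q\le1/4$, the typical halting time is $(1-q)^{-M}\exp[\Theta(M^{(d-3)/(d-1)})]$. The typical output infidelity is $\Theta(M^{-2/(d-1)})$, far above the nominal certificate scale $1/M$. Without noise, the mean halting time is $e^{\Theta(M)}$ in every dimension, including $d=2$. Changing the parametrization cannot restore near-linear scaling for $d\ge4$: on Haar-random targets, bounded isotropic kicks require $\Omega((M/\ln M)^{d-2})$ copies under every Lipschitz parametrization and every step-size rule. The same bound holds for isotropic kicks applied directly to the unitary, and there the exponent $d-2$ is optimal.

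## I. Introduction

A closed-loop learner can decide for itself when it has used enough copies of an unknown state. Single-shot measurement learning, introduced by Lee, Lee and Bang [1] and demonstrated on photonic qubits [2], does so with one counter. Each copy is rotated and tested against a fiducial state. A failure triggers a random kick of the control, and $M$ successes in a row end the experiment.

Bang [3] developed a stopping-time analysis of this loop, which is the closest earlier work. It associates the infidelity scale $\ln(1/\eta)/M$ with halting at significance $\eta$. It bounds the mean halting time by an initial search cost plus $\mathsf K(d)M\ln M$, and it shows that label noise forces an exponential cost when $qM\gg1$. The upper bound is conditional on the control remaining near an optimum once it arrives there. We ask whether that condition can be removed.

It cannot. For the binary algorithm, isotropic kicks and general parametrization $U=e^{-iH}$ specified in Ref. [3], we determine the tail of the halting time up to constants in the exponent. From $d=4$ onward, the typical halting time is superpolynomial even without noise. The reason is energy conservation. A Hamiltonian can carry one state to another only if it gives them the same energy distribution. This confines the optimal controls to a cone of codimension $d-1$, which an isotropic walk rarely approaches. The learner therefore tries so many controls that it halts on a lucky run, with an error much larger than $1/M$.

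This mechanism uses the unboundedness of the parameter space. We also prove a polynomial lower bound that applies to any Lipschitz parametrization, including periodic ones, and we show that its exponent $d-2$ is the best possible for isotropic search. One-bit data alone do not cause this obstruction: with more classical processing, the same tests achieve summed infidelity $O(d^3\ln^2N)$ over $N$ copies [4].

Our tools are classical: the walk-on-spheres embedding [5], Newtonian capacity [6], the Wiener-sausage idea [7], and exit estimates for cones [8]. Related work treats first passage without feedback on projective space [9] and small targets for diffusions with a prescribed position-dependent diffusivity [10]. It is also known that long evolution under a random Hamiltonian does not give a Haar-random unitary [11]. To our knowledge, the halting laws below are new.

## II. SSML algorithm and notation

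### A. Physical setting and update rule

We use Algorithm 1, Sec. II D and Assumption 2 of Ref. [3], writing $M\ge2$ for the threshold $M_H$. Let $\psi,f\in\mathbb C^d$ be the target and fiducial unit vectors, with
$$\lambda^2:=1-|\langle f|\psi\rangle|^2\in(0,1).$$
The control is a traceless Hermitian matrix $H$. The Hilbert–Schmidt norm $|H|$ identifies the control space with $\mathbb R^m$, where $m=d^2-1$. The infidelity is
$$\epsilon(H)=1-|\langle f|e^{-iH}|\psi\rangle|^2 .$$
Since $\|e^{-iH}-e^{-iH'}\|\le|H-H'|$, the function $\sqrt\epsilon$ is 1-Lipschitz.

In *round* $k=0,1,\dots$ the control $H_k$ is fixed, and $L_k$ is the number of recorded successes before a recorded failure. The round is a *halting round* if $L_k\ge M$. Otherwise,
$$H_{k+1}=H_k+\alpha(L_k+1)^{-\beta}r_k,\tag{1}$$
where $\alpha,\beta>0$ are fixed.

**Assumption 1 (Isotropic kicks and random start).** The $r_k$ are i.i.d. and rotation invariant in $\mathbb R^m$, with $|r_k|\le1$ and $\mathbb E|r_k|^2>0$. They are independent of all other sources of randomness. The initial control $H_0$ has a bounded density with bounded support.

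This setting is in force throughout Secs. III and IV. Positive constants $c,C$ may change from line to line. They may depend on $d,\psi,f,\alpha,\beta$ and the two laws in Assumption 1, but never on $M$ or $q$.

### B. Label noise and halting condition

We allow either noise model of Ref. [3], with $0\le q\le1/4$. The recorded success probability is $(1-q)(1-\xi\epsilon)$. Here $\xi=(1-2q)/(1-q)$ for symmetric flips and $\xi=1$ for false negatives. Put $Q:=(1-q)^{-M}$. Since $2/3\le\xi\le1$, a round at infidelity $\epsilon$ satisfies
$$Q^{-1}(1-\epsilon)^M\le\mathbb P(L\ge M)\le Q^{-1}e^{-M\epsilon/2},\qquad \mathbb P(L=0)\ge\epsilon/2.\tag{2}$$

Let $K$ be the first halting round, $T$ the number of copies used, and $\epsilon_T:=\epsilon(H_K)$. Then
$$K+M\le T\le(K+1)M .$$
For the analysis we continue the walk past halting rounds, replacing $L_k$ by $\min(L_k,M-1)$ in Eq. (1). Thus $(H_k)$ is a Markov chain and a martingale, and its $k$th step has length between $\alpha M^{-\beta}|r_k|$ and $\alpha$.

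## III. Search geometry and hitting estimates

### A. Feedback as a change of clock

**Lemma 1 (Brownian embedding).** *The walk can be realized as $H_k=W_{t_k}$, where $W$ is a standard Brownian motion started at $H_0$ and $0=t_0\le t_1\le\cdots$ are stopping times tending to infinity. On $[t_k,t_{k+1}]$, the path stays within $\alpha$ of $H_k$. A step of length $\rho$ takes conditional mean time $\rho^2/m$.*

*Proof.*—Generate $L_k$ and $|r_k|$, and hence the step length $\rho_k$, using auxiliary random variables independent of $W$. Let $t_{k+1}$ be the first time from $t_k$ onward at which $|W_t-W_{t_k}|=\rho_k$. By the strong Markov property, the increment is uniform on that sphere, as Eq. (1) requires. The mean duration follows from the martingale $|W_t-W_{t_k}|^2-m(t-t_k)$. Almost surely $\rho_k\not\to0$, so continuity of $W$ forces $t_k\to\infty$. ∎

The data therefore decide only where along a Brownian path the learner stops to measure.

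### B. Energy conservation and the optimal cone

Write
$$B:=|\psi\rangle\langle\psi|-|f\rangle\langle f|=\lambda\big(|a\rangle\langle a|-|b\rangle\langle b|\big),$$
with $a,b$ orthonormal, and define the algebraic cone
$$\mathcal V:=\{H:\operatorname{Tr}(BH^j)=0\text{ for }j=1,\dots,d-1\}.$$
By Vandermonde inversion, $H\in\mathcal V$ exactly when $\|P\psi\|=\|Pf\|$ for every spectral projector $P$ of $H$.

**Lemma 2 (Geometry of good controls).**

*(i) Every $H$ satisfies $|\operatorname{Tr}(BH)|\le\sqrt{2\epsilon(H)}\,|H|$ and $\operatorname{dist}(H,\mathcal V)\le C\sqrt{\epsilon(H)}\,|H|$.*

*(ii) The dimension of $\mathcal V$ is at most $m-d+1$.*

*(iii) There are a constant $C_1$ and a compact smooth disc $\Sigma\subset\mathcal V\cap\{|H|\le3/2\}$ of dimension $m-d+1$ with the following property. If $\delta$ is sufficiently small, $R>0$ and $\operatorname{dist}(H,R\Sigma)\le3\delta R$, then some $H'$ with $|H'-H|\le\pi\sqrt d$ has $\epsilon(H')\le C_1\delta^2$.*

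*Proof.*—**Distance.** Put $\phi=e^{-iH}\psi$ and $B'=|\psi\rangle\langle\psi|-|\phi\rangle\langle\phi|$. Then $\operatorname{Tr}(B'H^j)=0$ for all $j$, and $|B-B'|=\sqrt{2\epsilon}$. The first inequality follows from Cauchy–Schwarz.

Suppose $\sqrt\epsilon\le\lambda/4$. The nonzero eigenvalues $\pm\lambda'$ of $B'$ are then simple, with eigenvectors within $C\sqrt\epsilon$ of $a,b$. Hence $SB'S^\dagger=(\lambda'/\lambda)B$ for a unitary $S$ with $\|S-1\|\le C\sqrt\epsilon$. This gives $SHS^\dagger\in\mathcal V$ and proves the second inequality. If $\sqrt\epsilon>\lambda/4$, use $0\in\mathcal V$.

**Dimension.** Consider the semialgebraic set of triples $(H,\psi',f')$ in which the unit vectors $\psi',f'$ have the same energy distribution under $H$. Matrices with exactly $\ell$ distinct eigenvalues have codimension at least $d-\ell$. Given such an $H$ and any $f'$, the vector $\psi'$ lies in a product of $\ell$ spheres or points. That product has dimension at most $2d-\ell$, hence codimension at least $\ell-1$ in the unit sphere.

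The set of triples therefore has codimension at least $d-1$. Its fibres over the open set of nonparallel pairs $(\psi',f')$ are all unitary conjugates of $\mathcal V$. This proves (ii).

**A regular patch.** Choose an orthonormal basis in which $a_j=d^{-1/2}$ and $b_j=d^{-1/2}e^{2\pi ij/d}$. In this basis $B$ has zero diagonal and nonzero off-diagonal entries. Let $H_*$ be diagonal and traceless, with unit norm and simple spectrum.

Near $H_*$ the spectral projectors $P_j$ are smooth functions of $H$. The map $\Phi(H)=(\operatorname{Tr}BP_j)_j$ takes values in the vectors with zero sum and vanishes at $H_*$. Conjugating $H_*$ along the generator $x|j\rangle\langle l|-\bar x|l\rangle\langle j|$ changes $\Phi$ at the rate $2\operatorname{Re}(xB_{lj})(e_l-e_j)$. Thus $\Phi$ is a submersion at $H_*$. Let $\Sigma$ be a small closed disc about $H_*$ in $\Phi^{-1}(0)$.

Define $h\ge0$ by
$$h(H)^2=\sum_j(\|P_j\psi\|-\|P_jf\|)^2 .$$
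This function is invariant under positive scaling, is Lipschitz near $\Sigma$, and vanishes on $\Sigma$. So $h(H)\le C\delta$ under the hypothesis of (iii).

Add $\sum_j\theta_jP_j$ to $H$, choosing $|\theta_j|\le\pi$ to align the phases of the $d$ terms in the transition amplitude. The resulting fidelity is
$$\Big(\sum_j\|P_j\psi\|\,\|P_jf\|\Big)^2=(1-h^2/2)^2\ge1-h^2 .$$
Removing the trace changes only a global phase and gives the required $H'$. ∎

### C. How often the search approaches the cone

We use two published facts.

- **Covering** [12]. A bounded semialgebraic set of dimension $\ell$ can be covered by $Ct^{-\ell}$ balls of radius $t$, for every $0<t\le1$.
- **Capacity** [6]. For compact $A\subset\mathbb R^m$, $m\ge3$, let $1/\operatorname{Cap}A$ be the infimum of $\iint|z-z'|^{2-m}\,d\mu\,d\mu$ over probability measures on $A$. There is a measure $\nu_A$ on $A$, of mass $\operatorname{Cap}A$, such that Brownian motion from $x$ hits $A$ with probability $\int|x-z|^{2-m}\,d\nu_A(z)$. This holds for every $x\notin A$ and almost every $x\in A$.

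Let $\mathcal V_\delta:=\{H:\operatorname{dist}(H,\mathcal V)\le\delta|H|\}$. Put $\kappa(\delta)=\delta^{d-3}$ for $d\ge4$ and $\kappa(\delta)=1/\ln(1/\delta)$ for $d=3$. In both cases, $1/\kappa(\delta)\asymp\int_\delta^1t^{2-d}dt$ for small $\delta$.

**Lemma 3 (Hitting probability per scale).** *Let $d\ge3$ and let $\delta$ be sufficiently small. For $R\ge1$ and an integer $J\ge1$, set*
$$\mathcal A=\{|H|\le1\}\cup\{R\le|H|\le2^JR\}.$$

*(i) The probability that $W$ ever meets $\mathcal V_\delta\cap\mathcal A$ is at most $CJ\kappa(\delta)$.*

*(ii) The probability that $W$ avoids $\mathcal V_\delta\cap\mathcal A$ until it reaches radius $2^JR$ is at least $e^{-CJ\kappa(\delta)}$.*

*(iii) From any point of norm at most $R$, Brownian motion comes within $\delta R$ of $R\Sigma$ before reaching radius $3R$ with probability at least $c\kappa(\delta)$.*

*Proof.*—**Upper bound.** Let $A=\mathcal V_\delta\cap\{|H|\le1\}$. By Lemma 2(ii) and the covering fact, for $\delta\le t\le1$ we can partition $A$ into at most $Ct^{d-1-m}$ pieces of diameter at most $t$. By Cauchy–Schwarz, every probability measure $\mu$ on $A$ satisfies
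$$(\mu\otimes\mu)(|z-z'|\le t)\ge ct^{m-d+1}.$$
Its energy is therefore
$$(m-2)\int_0^\infty t^{1-m}(\mu\otimes\mu)(|z-z'|\le t)\,dt\ge c\int_\delta^1t^{2-d}dt .$$
By scaling, $\operatorname{Cap}(\mathcal V_\delta\cap\{|H|\le\rho\})\le C\rho^{m-2}\kappa(\delta)$.

Assumption 1 gives $\mathbb E|H_0-z|^{2-m}\le C(1+|z|)^{2-m}$. The unit ball and each dyadic shell thus contribute at most $C\kappa(\delta)$ to the hitting probability. This proves (i).

**Avoidance.** Call $x\ne0$ *safe* if $\operatorname{dist}(x,\mathcal V)\ge c_0|x|$. Fix $c_0>0$ so that the safe directions have positive measure. By the Poisson kernel, Brownian motion started in the inner half of a ball centred at zero exits at a safe point with probability at least some $c_1>0$.

A safe unit vector $x$ satisfies $|x-z|\ge c(1+|z|)$ for all $z\in\mathcal V_\delta$. By the argument for (i) and scaling, a path from a safe point meets $\mathcal V_\delta$ before its radius grows by a factor $2^j$ with probability at most $Cj\kappa(\delta)$.

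Take $j=\lfloor c_1/(2C\kappa(\delta))\rfloor$, which is large when $\delta$ is small. Cut the path at radii $2^jR,2^{2j}R,\dots$. The first piece avoids $\mathcal V_\delta\cap\mathcal A$ and ends at a safe point with probability at least $c_1/2$, by (i). Each later piece does the same with conditional probability at least $c_1/2$, given a safe start.

For $J\ge j$, the product $(c_1/2)^{\lceil J/j\rceil}$ proves (ii). For $J<j$, it follows directly from (i).

**Lower bound.** Scale to $R=1$, and let $\Sigma_\delta$ be the closed $\delta$-neighbourhood of $\Sigma$. Its volume is of order $\delta^{d-1}$. Its intersection with any ball of radius $t\le1$ has volume at most $Ct^{m-d+1}\min(t,\delta)^{d-1}$. Integrating the Green function, the mean time spent in $\Sigma_\delta$ from any start is at most
$$C\Big(\delta^2+\delta^{d-1}\int_\delta^1t^{2-d}dt+\delta^{d-1}\Big)\le C\delta^{d-1}/\kappa(\delta).$$

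The Green function of the ball of radius 3 is bounded below on the ball of radius 2. From our starting point, the mean time in $\Sigma_\delta$ before exit is therefore at least $c\delta^{d-1}$. By the strong Markov property, the hitting probability is at least the ratio of these two bounds. ∎

## IV. Stopping-time analysis: halting law and certificate failure

### A. Certification near the cone

A control close to $\mathcal V$ need not have the right eigenphases. The next lemma shows that finding them costs only a polynomial factor.

**Lemma 4 (Local chance of halting).** *There is an integer $J_0$, independent of $M$ and $q$, with the following property. Suppose $|H'-H|\le\pi\sqrt d$ and*
$$\epsilon_1:=\big(\sqrt{\epsilon(H')}+M^{-1/2}\big)^2<1 .$$
*Starting from $H$, one of the next $J_0+1$ rounds is a halting round with probability at least $M^{-C}Q^{-1}(1-\epsilon_1)^M$.*

*Proof.*—The sum of two independent isotropic vectors of nonzero lengths has a density. So the law of $r_0+r_1$ dominates a nonzero, bounded, symmetric subprobability density. Its convolution square is continuous and positive at zero, and higher convolution powers are positive on arbitrarily large balls. Choose $J_0$ so that the law of $\alpha\sum_{i<J_0}r_i$ dominates a multiple of Lebesgue measure on the ball of radius $\pi\sqrt d+1$.

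Put $x_j=H+\alpha\sum_{i<j}r_i$. With probability at least $cM^{-m/2}$ we have $|x_{J_0}-H'|\le M^{-1/2}$, and hence $\epsilon(x_{J_0})\le\epsilon_1$.

Condition on such kicks, and let $j$ be the first index with $\epsilon(x_j)\le\epsilon_1$. All earlier points have infidelity above $1/M$. By Eq. (2), the first $j$ run lengths are all zero with probability at least $(2M)^{-J_0}$. The walk then reaches $x_j$, where it halts with probability at least $Q^{-1}(1-\epsilon_1)^M$. ∎

### B. The tail of the halting time

Define
$$\Lambda(y):=\begin{cases}y^{(d-1)/2}M^{-(d-3)/2},&d\ge4,\\[2pt] y/\ln(M/y),&d=3.\end{cases}$$

**Theorem 1 (Halting law).** *In the setting of Sec. II with $d\ge3$, there are constants $c,C,C_0$ such that, for $0\le q\le1/4$ and $C_0\ln M\le y\le M/C_0$,*
$$e^{-C\Lambda(y)}\le\mathbb P\big(T>(1-q)^{-M}e^y\big)\le e^{-c\Lambda(y)} .$$

*Proof.*—Put $N=Qe^y$, and take $C_0$ large. Whenever $\delta^2$ is a fixed multiple of $y/M$, we have $y\kappa(\delta)\asymp\Lambda(y)$.

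**Early halting requires a visit near the cone.** Set $R_-=\max(1,\sqrt Qe^{-y})$ and $R_+=\sqrt Qe^y$. Let $\mathcal E$ be the union of three events.

1. One of the first $\lfloor N\rfloor$ rounds is a halting round with $\epsilon>4y/M$. By Eq. (2), this has probability at most $NQ^{-1}e^{-2y}=e^{-y}$.
2. One of the first $\lfloor N\rfloor$ controls has norm above $R_+$. By Doob's inequality, this has probability at most $(\mathbb E|H_0|^2+\alpha^2N)/R_+^2\le Ce^{-y}$.
3. Some halting round has $1<|H_k|<R_-$.

The third event is empty if $R_-=1$. Otherwise, each round with $|H_k|<R_-$ uses conditional mean Brownian time at least $cM^{-2\beta}$, all spent within radius $R_-+\alpha$. The total mean time in that ball is at most $CR_-^2$. The expected number of such rounds is thus at most $CM^{2\beta}R_-^2$. Each halts with probability at most $Q^{-1}$, so the event has probability at most $CM^{2\beta}e^{-2y}$. Altogether,
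$$\mathbb P(\mathcal E)\le Ce^{-y}.$$

In Lemma 3, take $R=R_-$ and $J=O(y)$ with $2^JR_->R_++\alpha$. Outside $\mathcal E$,
$$T\le N\quad\Longrightarrow\quad H_K\in\mathcal A\ \text{ and }\ \epsilon_T\le4y/M.\tag{3}$$
In that case, Lemmas 1 and 2(i) show that $W$ meets $\mathcal V_\delta\cap\mathcal A$, with $\delta=C\sqrt{y/M}$, before reaching radius $2^JR_-$. Lemma 3(ii) gives
$$\mathbb P(T>N)\ge e^{-C\Lambda}-Ce^{-y}.\tag{4}$$

**A distant visit to the regular patch causes halting.** Now put $\delta^2=y/(16C_1M)$ and let $R\ge\sqrt Qe^{y/4}$. In particular, $\delta R\ge\alpha$. Suppose the current control is within $2\delta R$ of $R\Sigma$, and let $\mathcal B$ be the ball of radius $\delta R$ about it.

By Lemma 2(iii), Lemma 4 applies at every point of $\mathcal B$, with
$$\epsilon_1\le\frac{y}{8M}+\frac2M\le\frac12 .$$
Since $1-\epsilon_1\ge e^{-2\epsilon_1}$, every block of $J_0+1$ rounds starting in $\mathcal B$ contains a halting round with probability at least
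$$p_*=M^{-C}Q^{-1}e^{-y/4}.$$

Let $n=\lfloor(\delta R/2\alpha)^2\rfloor$. By Doob's inequality, the walk leaves $\mathcal B$ within $n$ steps with probability at most $1/4$. The probability that it stays and has no halting round is at most $(1-p_*)^{\lfloor n/(J_0+1)\rfloor}$. This is also at most $1/4$, because $np_*\ge M^{-C}e^{y/4}$. So a halting round occurs before exit from $\mathcal B$ with probability at least $1/2$.

**Iteration over scales.** Put $R_i=4^i\sqrt Qe^{y/4}$ for $0\le i\le I:=\lfloor y/20\rfloor$, so that $R_I\le\sqrt Qe^{y/3}$. Stage $i$ ends when the walk first has norm at least $3R_i$. Each stage begins at norm at most $R_i$.

By Lemmas 1 and 3(iii), the walk comes within $\delta R_i+\alpha\le2\delta R_i$ of $R_i\Sigma$ during stage $i$ with conditional probability at least $c\kappa(\delta)$. The corresponding ball $\mathcal B$ lies inside radius $3R_i$. Thus each stage contains a halting round with conditional probability at least $c\kappa(\delta)/2$. All stages fail with probability at most $e^{-c\Lambda}$.

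Let $\nu$ be the total number of rounds in these stages. The conditional mean of $|H_k|^2$ increases by at least $cM^{-2\beta}$ per round. Optional stopping gives $\mathbb E\nu\le CM^{2\beta}Qe^{2y/3}$. If some stage succeeds, then $T\le M\nu$. Markov's inequality yields
$$\mathbb P(T>N)\le e^{-c\Lambda}+e^{-y/4}.\tag{5}$$

**Removing the error terms.** In the stated range, $\Lambda\ge M^{-d}$, and $\Lambda/y$ is uniformly small when $C_0$ is large. For any fixed $a>0$, a sufficiently large $C_0$ therefore gives
$$e^{-a\Lambda}-e^{-2a\Lambda}\ge cM^{-d}e^{-y/8}\ge e^{-y/4}.$$
The errors in Eqs. (4) and (5) are absorbed by changing $c$ and $C$. ∎

### C. Typical cost and accuracy at halting

**Theorem 2 (Stretched-exponential cost and certificate failure).** *In the setting of Sec. II, let $d\ge4$ and $\eta\in(0,1)$. There are $c_\eta,C_\eta>0$ such that, for all large $M$ and all $q\le1/4$, with probability at least $1-\eta$,*
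$$c_\eta M^{\frac{d-3}{d-1}}\le\ln\big[(1-q)^MT\big]\le C_\eta M^{\frac{d-3}{d-1}}$$
*and*
$$c_\eta M^{-\frac2{d-1}}\le\epsilon_T\le C_\eta M^{-\frac2{d-1}} .$$
*In particular, $\mathbb P(\epsilon_T\le A/M)\to0$ for every fixed $A$.*

*Proof.*—For $y=xM^{(d-3)/(d-1)}$ we have $\Lambda(y)=x^{(d-1)/2}$. Theorem 1, applied with one small and one large $x$, proves the bounds on $T$ except with probability $\eta/2$.

Fix the large $x$. Outside the event $\mathcal E$, whose probability tends to zero, Eq. (3) gives $H_K\in\mathcal A$ and $\epsilon_T\le4xM^{-2/(d-1)}$. By Lemmas 2(i) and 3(i), the probability that any visited control in $\mathcal A$ has infidelity at most $tM^{-2/(d-1)}$ is at most
$$Cy\big(tM^{-2/(d-1)}\big)^{(d-3)/2}=Cx\,t^{(d-3)/2}.$$
Choose $t$ to make this at most $\eta/4$. The last assertion follows because $\eta$ is arbitrary and $2/(d-1)<1$. ∎

For two noiseless qubits ($d=4$), the learner thus uses $\exp[\Theta(M^{1/3})]$ copies and returns infidelity $\Theta(M^{-2/3})$.

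**Remark 1 (The critical dimension).** For $d=3$ and $y=x\ln M$, we have $\Lambda\to x$. For each sufficiently small fixed $\eta$ and large $M$, the $(1-\eta)$-quantile of $T$ is therefore $QM^{\Theta(\ln(1/\eta))}$. The confidence level changes the degree of the polynomial.

**Remark 2 (A valid certificate).** Lemma 1 of Ref. [3] is correct for a control fixed in advance, whereas the output is selected from $K+1$ attempts. A union bound assigning error $\eta/[(k+1)(k+2)]$ to round $k$ shows, for $q=0$, that
$$\mathbb P\big(\epsilon_T\le\ln(T^2/\eta)/M\big)\ge1-\eta .$$
Theorem 2 shows that SSML attains this weaker bound up to a constant factor when $d\ge4$. The term $\ln T$ is necessary.

### D. The mean halting time: blow-up without noise

Let $\tau_\varepsilon$ be the number of copies used before the infidelity first falls to $\varepsilon$, when the loop is left running.

**Theorem 3 (Exponential mean).** *In the setting of Sec. II, let $d\ge2$ and $q=0$. For all large $M$,*
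$$e^{cM}\le\mathbb ET\le e^{CM}.$$
*Moreover, $\mathbb E\tau_\varepsilon=\infty$ for all sufficiently small $\varepsilon$.*

*Proof.*—**Upper bound.** Shift each eigenvalue of $H$ to a nearest multiple of $2\pi$, and remove the trace. The resulting $H'$ satisfies $|H'-H|\le\pi\sqrt d$ and $\epsilon(H')=\lambda^2<1$. By Lemma 4, every block of $J_0+1$ rounds halts with probability at least $e^{-CM}$. This proves the upper bound.

**A cone of bad controls.** Write $H=(z,w)$, where $z=\operatorname{Tr}(BH)/|B|$ and $w$ is the orthogonal component. Set
$$g=z^2-\frac{|w|^2}{2(m-1)},\qquad\mathcal C=\{g>0\},\qquad s=\frac1{m+2}.$$
Since $|B|^2=2\lambda^2$, Lemma 2(i) gives $\epsilon\ge\epsilon_0:=\lambda^2/(2m-1)$ on $\mathcal C$. Also $\Delta g=1$ and $g\le|H|^2$, so
$$\Delta\big(g|H|^{-s}\big)=|H|^{-s}\Big(1-s(m+2-s)\frac g{|H|^2}\Big)\ge0 .$$
The function $g|H|^{-s}$ vanishes on $\partial\mathcal C$ and is at most $R^{2-s}$ at radius $R$. By optional stopping, Brownian motion from a fixed compact subset of $\mathcal C$ reaches a large radius $R$ without leaving $\mathcal C$ with probability at least $cR^{-(2-s)}$.

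Take $R=n^{1/2+s/8}$. By Azuma's inequality, the walk reaches radius $R-\alpha$ within $n$ steps with probability at most $Ce^{-cn^{s/4}}$. Lemma 1 now shows that, from the same compact set and for large $n$,
$$\mathbb P(\text{the next }n\text{ controls lie in }\mathcal C)\ge cn^{-1+s/4}.\tag{6}$$

**Entering the cone.** By the density argument in Lemma 4, a fixed number of kicks with $L=0$ can lead from $H_0$ into $\mathcal C$. The intermediate points have densities, and $\{\epsilon=0\}\subset\mathcal V$ is null. Hence, with positive probability independent of $M$, the walk enters a fixed compact subset of $\mathcal C$ without halting and with all earlier infidelities above a positive constant.

Summing Eq. (6) over $n$ gives $\mathbb E\tau_\varepsilon=\infty$. Finally, take $n=\lfloor e^{\epsilon_0M/2}\rfloor$. The probability of a halting round in $\mathcal C$ among $n$ rounds is at most $ne^{-\epsilon_0M}\le1/n$. Therefore $\mathbb ET\ge cn^{s/4}-1$. ∎

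In particular, the initial search term in Theorem 3 of Ref. [3] is infinite for this parametrization whenever the refinement threshold is small.

## V. Other parametrizations: a universal bound and its tightness

### A. The cost of isotropy

One might avoid these effects by using periodic control angles, or by multiplying each kick into the current unitary. We call either of the following an *isotropic implementation*.

- **Additive.** The unitary $U(p)$ is any Lipschitz function on a Euclidean space. Each update moves $p$ a distance $\rho_k\le\alpha$ in a uniformly random direction.
- **Recentred.** Each update moves the tested state $U^\dagger f$ a Fubini–Study distance $\rho_k\le\alpha\le1$ in a uniformly random direction. This includes $U\leftarrow e^{-i\omega r}U$ with isotropic $r$.

In both cases the direction is uniform given the target, the past and $\rho_k$. The length $\rho_k$ may depend arbitrarily on the past and even on the target. Constants in this section may depend on the parametrization.

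**Theorem 4 (Universal lower bound).** *Let $d\ge3$, and let $\psi$ be Haar random and independent of the initial control. For $N\ge1$ and $0<\varepsilon<1$, every isotropic implementation satisfies*
$$\mathbb P(\text{one of the first }N\text{ controls has infidelity}\le\varepsilon)\le C\sqrt{N\varepsilon^{d-2}} .$$
*With run-length halting, $q\le1/4$ and large $M$, it follows that $T\ge c(M/\ln M)^{d-2}$ with probability at least $1/2$. The constants do not depend on the step-size rule.*

*Proof.*—Use the construction of Lemma 1 in parameter space in the additive case, and in $\mathbb{CP}^{d-1}$ in the recentred case. In the latter space, the stabilizer of a point acts transitively on each geodesic sphere about it, so Brownian exit distributions are again uniform. In both spaces, the mean exit time from a ball of radius $\rho\le1$ is of order $\rho^2$ from the centre and at most $C\rho^2$ from any point. Thus $\mathbb Et_N\le CN$. The path $W$ is independent of $\psi$, although the times $t_k$ are not.

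Mark $W_0$, and make a new mark whenever $W$ has moved a distance $\sqrt\varepsilon$ from the previous one. The gaps are i.i.d. with mean of order $\varepsilon$, and the mean residual gap at any time is at most $C\varepsilon$. By Wald's identity, the expected number of marks by time $t$ is at most $C(1+t/\varepsilon)$.

If a control on $W[0,t]$ has infidelity at most $\varepsilon$, then some marked control has infidelity at most $C\varepsilon$. A Haar-random state is within infidelity $x\le1$ of a fixed state with probability $x^{d-1}$. By independence and Markov's inequality for $t_N$, the probability in the theorem is at most
$$C(1+t/\varepsilon)\varepsilon^{d-1}+CN/t .$$
Taking $t=(N\varepsilon^{2-d})^{1/2}$ proves the first claim.

Now put $\varepsilon=4\ln N/M$. By Eq. (2), the probability of halting within $N$ rounds at a larger infidelity is at most $1/N$. Choose $N=\lceil c(M/\ln M)^{d-2}\rceil$ with $c$ small. ∎

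### B. The exponent is optimal

**Proposition 1 (Matching exponent).** *Let $d\ge3$, $q=0$ and $s>d-2$. For sufficiently small fixed $\alpha$, the recentred implementation with $\rho_k=\alpha(L_k+1)^{-1/2}$ satisfies $\mathbb ET\le CM^s$ for all large $M$, uniformly in the target and initial control.*

*Proof.*—**The limiting step.** Let $e$ be a unit vector in $\mathbb R^{2d-2}$ and $u$ a uniform unit vector. Let $a=\alpha E^{-1/2}$, where $E$ is an independent standard exponential variable. Since $s>d-2$, the function $|x|^{-2s}$ has strictly positive Laplacian away from zero. Its mean on a sphere of radius $a\le1/2$ about $e$ is therefore at least $1+ca^2$. For small $\alpha$,
$$\mathbb E|e+au|^{-2s}\ge1-4\alpha^2+c\alpha^2\int_{4\alpha^2}^\infty\frac{e^{-x}}x\,dx>1 .$$

In this proof, define the fictitious step after a halting round using the uncapped $L$. Let $\epsilon^+$ be the infidelity after one step from infidelity $\epsilon$. As $\epsilon\to0$, the variable $\epsilon(L+1)$ converges in law to $E$. Infidelity is the squared sine of the Fubini–Study distance, so $\epsilon^+/\epsilon$ converges in law to $|e+au|^2$.

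Put $v(\epsilon)=(\epsilon+1/M)^{-s}$. Apply Fatou's lemma along sequences with $\epsilon\to0$ and $M\epsilon\to\infty$. It gives constants $A\ge1$ and $\epsilon_*\le1/2$ such that
$$\mathbb Ev(\epsilon^+)\ge(1+c)v(\epsilon)\qquad\text{for }A/M\le\epsilon\le\epsilon_* .\tag{7}$$

**Counting copies.** Call a round *low*, *middle* or *high* according as $\epsilon<A/M$, $A/M\le\epsilon\le\epsilon_*$, or $\epsilon>\epsilon_*$. Its mean cost is at most $\min(1/\epsilon,M)$.

A low round halts with probability at least $e^{-2A}$. The expected number of low rounds up to halting is therefore at most $e^{2A}$.

The function $\max(v-v(\epsilon_*),0)$ takes values in $[0,M^s]$. Its mean increment is nonnegative in a high round and at least $-M^s$ in a low round. By Eq. (7) and $s\ge1$, it is at least $c/\epsilon$ in a middle round. Summing up to round $\min(K,n)$ and letting $n\to\infty$ gives
$$\mathbb E\sum_{k\le K,\ k\text{ middle}}\frac1{\epsilon_k}\le CM^s .$$

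Finally, the target can be reached from any point by a bounded number of steps of length $\alpha$: follow a geodesic until within $2\alpha$, then take two more steps. Nearby directions also lead into $\{\epsilon\le\epsilon_*\}$, and each high round has $L=0$ with probability at least $\epsilon_*$. Every stretch of high rounds thus has bounded conditional mean cost. The number of stretches is at most one plus the number of other rounds. Adding the three contributions proves the claim. ∎

## VI. Discussion

### A. Summary of contributions

For binary SSML with isotropic kicks in $U=e^{-iH}$ and $d\ge4$, the typical halting time is $(1-q)^{-M}\exp[\Theta(M^{(d-3)/(d-1)})]$. The typical output infidelity is $\Theta(M^{-2/(d-1)})$. Over all isotropic implementations, the infimum of the achievable noiseless halting exponents is exactly $d-2$ for $d\ge3$. Thus no unconditional bound of the form $\mathsf K(d)M\ln M$ can hold in this class for $d\ge4$.

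### B. Operational lessons

The noise lower bound of Ref. [3] remains valid, but noise need not be the main cost. In the setting of Theorem 2, search dominates $\ln T$ until $q$ reaches order $M^{-2/(d-1)}$, well beyond the threshold $q\sim1/M$. Theorem 4 shows that near-linear scaling requires feedback to influence the direction of the updates, since even perfect knowledge used only for step lengths is insufficient. Any reported certificate should also account for the number of attempts, as in Remark 2.

### C. Limitations and future directions

Our results are asymptotic at fixed $d$, and the constants are not optimized. They assume exactly isotropic kicks. They do not cover the multi-failure rule simulated in Ref. [3], whose outcome labels select the update subspace. Nor do they conflict with the qubit experiment [2], which uses periodic wave-plate angles.

Two questions remain open here. One is whether the same laws hold for general centred kicks with nondegenerate covariance. The other is whether, for $d\ge4$, the variable $M^{-(d-3)/(d-1)}\ln[(1-q)^MT]$ converges to a Weibull law of shape $(d-1)/2$, as the two bounds in Theorem 1 suggest.
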